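# Quantum Protocols that Do Not Forget: a Short Proof of the Linear Lower Bound for Disjointness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laurière and Touchette proved that a bounded-error quantum protocol for Disjointness on $n$ bits communicates $\Omega(n)$ qubits if its players never forget information about each other's input. Their argument goes through the quantum information complexity of Disjointness, and so depends on a strong direct product theorem. We give a short proof whose only quantum tools are strong subadditivity and the local transition lemma. In a protocol that does not forget, a player learns nothing more by running his input in superposition. In a protocol with little communication, a one-qubit interference experiment shows that he does learn more.

As in the original work, players keep their inputs intact, prior entanglement is allowed, and the number of rounds is arbitrary. For worst-case error $\epsilon<1/2$ we obtain the bound $\Omega((1-2\epsilon)^2n)$, assuming only that at most $(1-2\epsilon)^2/2500$ bits are forgotten on each product distribution.

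## 1 Introduction

**Background.** In the Disjointness problem $\mathrm{DISJ}_n$, Alice and Bob hold sets $x,y\subseteq[n]$ and must decide whether $x\cap y=\emptyset$. With bounded error this takes $\Omega(n)$ classical bits [KS92, Raz92, BJKS04], but only $O(\sqrt n)$ qubits [AA05].

Laurière and Touchette [LT17] identified a resource that this speed-up requires. A player who sends a quantum message cannot in general keep a copy, and may thereby lose information about the other input. They measure the total loss by a quantity CRIC, which they show to be one of two summands of the quantum information cost QIC of [Tou15]. Their main lower bound [LT17, Theorem 36] states that a protocol which does not forget needs $\Omega(n)$ qubits for $\mathrm{DISJ}_n$ at error $1/3$, whatever its number of rounds.

Their proof adapts that of Braverman, Garg, Ko, Mao and Touchette [BGK+15]. It reduces Disjointness to AND using a direct sum theorem and a minimax theorem for QIC, and proves a continuity bound in the input distribution. It then reduces AND back to Disjointness and invokes the bound $\mathrm{QIC}(\mathrm{DISJ}_m)\in\Omega(\sqrt m)$. That bound rests on the generalized discrepancy method and on Sherstov's direct product theorem [She12].

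Direct analyses of AND are known, but their bounds decay with the number $r$ of rounds. Jain, Radhakrishnan and Sen [JRS03] obtain $\Omega(n/r^2)$ for Disjointness by a round-by-round hybrid argument (see also [NT16]). Yao and Zhou [YZ26] recently obtained the optimal $\Omega(n/r)$, using a potential built from the resolvent representation of relative entropy and a perturbative analysis of the final state.

**Our contributions.** We prove the theorem of Laurière and Touchette directly, under a weaker hypothesis and with explicit constants, which we have not optimized. A protocol is *safe* if it uses the input registers only as controls. This is the standing convention of [LT17].

**Main Result (Theorem 4).** *Let $\Pi$ be a safe quantum protocol, with any prior entanglement and any number of rounds, that computes $\mathrm{DISJ}_n$ with worst-case error $\epsilon<1/2$. If $\mathrm{CRIC}(\Pi,\mu)\le(1-2\epsilon)^2/2500$ for every product distribution $\mu$, then $\Pi$ communicates at least $10^{-7}(1-2\epsilon)^2n$ qubits.*

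The proof has three steps, once the error has been made small by repetition.

1. On independent inputs, the extra information that Bob gets by holding the purification of his input is at most CRIC. This is one application of the chain rule per message, and it is the only place where rounds appear.
2. If the communication is small, there is a coordinate on which a player whose bit is $0$ learns almost nothing about the other bit. With a random classical bit on that coordinate, Bob learns at most about $1/2$ bit about Alice's.
3. With that bit in superposition, Bob has a test that accepts almost surely if Alice's bit is $0$, and with probability at most about $1/4$ if it is $1$. This gives him more than $0.52$ bits, contradicting steps 1 and 2.

No lower bound from communication or query complexity is used, and the result of a single measurement replaces any cut-and-paste argument.

Several ingredients come from earlier work. Step 2 is the averaging argument of [BJKS04] in the quantum form of [JRS03], with the information bound of [CvDNT99]. Superposed inputs are studied in [LT17, Section 5.5], and step 1 can also be extracted from the identities given there. The gain from purifying is close to the *leakage* of Salvail, Schaffner and Sotáková [SSS15], who also noted that it is the same for both players. Step 3 belongs to a family of attacks on two-party cryptography based on Uhlmann's theorem and superposed inputs [Lo97, Col07, CGS16]. Its probabilities $1$ and $1/4$ are those of the Elitzur–Vaidman experiment [EV93]. What we add is the observation that comparing the two ways of running one coordinate already proves the theorem.

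**Outline of the paper.** Section 2 fixes the model. Sections 3 and 4 carry out steps 1 and 3, and Section 5 proves the lower bound. Appendix A, which the lower bound does not use, treats the other main results of [LT17]. It gives short proofs of their characterization of QIC and of their simulation of classical protocols. It also shows that their statement on reversible classical protocols fails when private coins are allowed.

## 2 Preliminaries: Protocols and Information

**Quantum Communication Model.** All registers are finite-dimensional and logarithms are in base 2. Alice and Bob receive classical inputs in registers $X$ and $Y$, and share a pure state independent of the inputs. A protocol $\Pi$ is a fixed sequence of steps. Each step is either a local isometry or the transfer of a message register $C$ to the other player. At the end one player, say Bob, measures an output qubit. The communication cost $\mathrm{QCC}(\Pi)$ is the sum of $\log\dim C$ over all messages. All protocols are safe: $X$ and $Y$ are never sent, and serve only as controls.

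We write $A$ and $B$ for *everything* that Alice and Bob currently hold, so $A$ includes $X$ and $B$ includes $Y$. An input distribution $\mu$ is purified by registers $R$ and $S$, called $R_X$ and $R_Y$ in [LT17]. Between steps the global state is
$$\sum_{x,y}\sqrt{\mu(x,y)}\,|x\rangle^R|y\rangle^S|\psi_{xy}\rangle^{AB}.$$
While a message $C$ is in transit, it belongs to neither $A$ nor $B$. Once $A$ is traced out, $R$ is a classical copy of Alice's input. Once $B$ is traced out, $S$ is a classical copy of Bob's.

**The Cost of Forgetting.** When Alice sends $C$, her information about Bob's input drops from $I(S;AC)$ to $I(S;A)$. The following quantity from [LT17] adds up these drops for both players:
$$\mathrm{CRIC}(\Pi,\mu)=\sum_{C\text{ sent by Alice}}I(C;S|A)\;+\sum_{C\text{ sent by Bob}}I(C;R|B).$$
In [LT17, Section 5.5.2], a protocol *does not forget information* if a family of such costs vanishes, one for each way of splitting the inputs into a classical part and a superposed part. Taking the superposed part to be trivial gives $\mathrm{CRIC}(\Pi,\mu)=0$ for all $\mu$. We use nothing else from that definition.

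**Information Inequalities.** We use the chain rule and the standard consequences of strong subadditivity [Wil13]. Conditional mutual information is nonnegative, is invariant under local isometries, and obeys data processing. Moreover:

- $I(E;C|G)\le2\log\dim C$.
- $I(E;F|G)=I(E;F|G')$ if $EFGG'$ is in a pure state (*duality*).
- $\sum_jI(E_j;F)\le I(E_1\cdots E_n;F)$ if $E_1\cdots E_n$ is in a product state (*superadditivity*).

Let $h$ be the binary entropy. Let $\chi(\rho_0,\rho_1)\le1$ be the mutual information between a uniform bit $u$ and a register in state $\rho_u$. For a vector $\phi$, we write $\phi^A$ for its reduced state on $A$.

**Lemma 1 (Local transition [KNTZ07, JRS03]).** *For unit vectors $\phi_0,\phi_1$ on $AB$, there is a unitary $T$ on $B$ with $\|T\phi_0-\phi_1\|^2\le2\chi(\phi_0^A,\phi_1^A)$.*

Indeed, Uhlmann's theorem gives $\|T\phi_0-\phi_1\|^2=2(1-F)$, where $F$ is the root fidelity of $\phi_0^A$ and $\phi_1^A$. And $1-F\le\chi(\phi_0^A,\phi_1^A)$ by [JRS03, Lemma 2 of the arXiv version].

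## 3 A Rectangle Lemma

In a classical protocol, independent inputs remain independent given the transcript. The next lemma plays the same role for quantum protocols that forget little. Its left-hand side equals $I(R;SB)-I(R;B)$, which is what Bob would gain from holding $S$.

**Lemma 2 (Rectangle Lemma).** *For any safe protocol $\Pi$ and any product distribution $\mu$, the final state satisfies*
$$I(R;S|B)\le\mathrm{CRIC}(\Pi,\mu).$$

**Proof.** Between steps $RSAB$ is pure, so by duality we may set
$$\Gamma=I(R;S|A)=I(R;S|B).$$
Initially $S$ is in a product state with $RA$, so $\Gamma=0$. Local isometries do not change $\Gamma$. When Alice sends $C$, the value of $\Gamma$ passes from $I(R;S|AC)$ to
$$I(R;S|A)\le I(RC;S|A)=I(R;S|AC)+I(C;S|A).$$
So $\Gamma$ grows by at most the corresponding term of CRIC. For Bob's messages, argue symmetrically with the expression $I(R;S|B)$. ∎

## 4 Running One Bit in Superposition

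From now on, $\delta=10^{-5}$. In the next lemma, think of $\phi_{uv}$ as the final state of a protocol for the AND of Alice's bit $u$ and Bob's bit $v$, and of $Q$ as the projector onto output $0$.

**Lemma 3.** *Let $\phi_{00},\phi_{01},\phi_{10},\phi_{11}$ be unit vectors on $\bar A\bar B$, and let $Q$ be a projector on $\bar B$, such that*
$$\chi(\phi_{00}^{\bar A},\phi_{01}^{\bar A})\le\delta,\qquad\|Q\phi_{01}\|^2\ge1-\delta,\qquad\|Q\phi_{11}\|^2\le\delta.$$
*Let $U$ be a uniform classical bit and $V$ a qubit. Given $U=u$, let $V\bar A\bar B$ be in the state $(|0\rangle\phi_{u0}+|1\rangle\phi_{u1})/\sqrt2$. Then $I(U;V\bar B)>0.52$.*

**Proof.** Lemma 1 gives a unitary $T$ on $\bar B$ with $\|T\phi_{00}-\phi_{01}\|\le\sqrt{2\delta}$. Consider the following test on $V\bar B$. Apply $T$ controlled on $V=0$, then measure the projector $|+\rangle\langle+|\otimes Q$, where $|+\rangle=(|0\rangle+|1\rangle)/\sqrt2$. Given $U=u$, the test accepts with probability
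$$p_u=\tfrac14\,\|Q(T\phi_{u0}+\phi_{u1})\|^2.$$
For $u=0$ the two terms nearly coincide, and for $u=1$ the projector nearly annihilates the second. By the triangle inequality,
$$p_0\ge\big(\sqrt{1-\delta}-\sqrt{\delta/2}\big)^2>0.995,\qquad p_1\le\tfrac14\big(1+\sqrt\delta\big)^2<0.255.$$
The mutual information between $U$ and the outcome is $h\big(\frac{p_0+p_1}2\big)-\frac12\big(h(p_0)+h(p_1)\big)$. Since $h'$ is decreasing, this expression increases with $p_0$ and decreases with $p_1$ as long as $p_0>p_1$. By data processing,
$$I(U;V\bar B)\ge h(0.625)-\frac{h(0.995)+h(0.255)}2>0.954-\frac{0.046+0.820}2>0.52.\qquad∎$$

## 5 Disjointness: the Linear Lower Bound

**Theorem 4.** *Let $0\le\epsilon<1/2$ and $\gamma=1-2\epsilon$. Let $\Pi$ be a safe protocol computing $\mathrm{DISJ}_n$ with worst-case error at most $\epsilon$. If $\mathrm{CRIC}(\Pi,\mu)\le\gamma^2/2500$ for every product distribution $\mu$, then*
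$$\mathrm{QCC}(\Pi)\ge10^{-7}\gamma^2n.$$

Protocols that do not forget information have $\mathrm{CRIC}=0$. Taking $\epsilon=1/3$ therefore gives [LT17, Theorem 36], namely $\mathrm{QCC}^{r,NF}(\mathrm{DISJ}_n,1/3)\in\Omega(n)$, with a constant independent of the number $r$ of rounds.

We first treat protocols with small error.

**Proposition 5.** *Let $\Pi$ be a safe protocol computing $\mathrm{DISJ}_n$ with worst-case error at most $\delta$. If $\mathrm{CRIC}(\Pi,\mu)\le0.01$ for every product distribution $\mu$, then $\mathrm{QCC}(\Pi)>\delta n/4$.*

**Proof.** Suppose that $c=\mathrm{QCC}(\Pi)\le\delta n/4$. We identify sets with their indicator strings, so that $R=R_1\cdots R_n$ and $S=S_1\cdots S_n$.

*Choosing a coordinate.* For $D\subseteq[n]$, let $\mu_D$ be the product distribution in which $x$ is a uniform subset of $D$ and $y$ is a uniform subset of $[n]\setminus D$. Under $\mu_D$, the quantity $I(R;SB)$ starts at $0$. It can grow only when Bob receives a message $C$, and then it grows by $I(R;C|SB)\le2\log\dim C$. The same holds for $I(S;RA)$ and the messages that Alice receives. So the final state satisfies $I(R;SB)+I(S;RA)\le2c$.

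In this final state, put
$$e(D,j)=\begin{cases}I(R_j;SB)&\text{if }j\in D,\\ I(S_j;RA)&\text{if }j\notin D.\end{cases}$$
Superadditivity gives $\sum_je(D,j)\le2c$. Averaging over uniform $D$ and $j$, we find a coordinate $j$ and a set $D\not\ni j$ with
$$e(D\cup\{j\},j)+e(D,j)\le4c/n\le\delta.\tag{5.1}$$

*Four states.* Now run $\Pi$ on the product distribution $\nu$ in which $x$ is a uniform subset of $D\cup\{j\}$ and $y$ is a uniform subset of $[n]\setminus D$. These sets can meet only at $j$. Let $U=R_j$ and $V=S_j$, and write $R=UR'$ and $S=VS'$. Put $\bar A=R'A$ and $\bar B=S'B$. The final state has the form
$$\frac12\sum_{u,v\in\{0,1\}}|u\rangle^U|v\rangle^V|\phi_{uv}\rangle^{\bar A\bar B},$$
where the unit vector $\phi_{uv}$ is the branch in which $x_j=u$ and $y_j=v$.

Conditioning $\nu$ on $x_j=0$ gives $\mu_D$, and conditioning it on $y_j=0$ gives $\mu_{D\cup\{j\}}$. Hence, by (5.1),
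$$\chi(\phi_{00}^{\bar A},\phi_{01}^{\bar A})=e(D,j)\le\delta,\qquad\chi(\phi_{00}^{\bar B},\phi_{10}^{\bar B})=e(D\cup\{j\},j)\le\delta.\tag{5.2}$$
Let $Q$ project onto Bob's output "disjoint". The number $\|Q\phi_{uv}\|^2$ is the probability of this output, averaged over the other coordinates. So $\|Q\phi_{01}\|^2\ge1-\delta$ and $\|Q\phi_{11}\|^2\le\delta$. Since $\bar A$ contains $x_j$, tracing it out makes $U$ a uniform classical bit. Lemma 3 therefore applies, and gives
$$I(U;V\bar B)>0.52.\tag{5.3}$$

*The contradiction.* Once $V$ is traced out, Bob's bit $y_j$ is a uniform classical bit inside $\bar B$, independent of $U$. Using (5.2),
$$I(U;\bar B)=\tfrac12\chi(\phi_{00}^{\bar B},\phi_{10}^{\bar B})+\tfrac12\chi(\phi_{01}^{\bar B},\phi_{11}^{\bar B})\le\frac{\delta+1}2.$$
By the chain rule and Lemma 2,
$$I(U;V|\bar B)=I(U;V|S'B)\le I(R;S|B)\le\mathrm{CRIC}(\Pi,\nu)\le0.01.$$
Adding these two bounds gives $I(U;V\bar B)\le0.51+\delta/2$, which contradicts (5.3). ∎

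**Proof of Theorem 4.** Let $k=\lceil24/\gamma^2\rceil\le25/\gamma^2$. Let $\Pi'$ run $\Pi$ successively $k$ times on the same inputs, with fresh workspace and entanglement each time, and let Bob output the majority. By Hoeffding's inequality, the error of $\Pi'$ is at most $e^{-k\gamma^2/2}\le e^{-12}<\delta$.

We check that $\mathrm{CRIC}(\Pi',\mu)\le k\cdot\mathrm{CRIC}(\Pi,\mu)$. Consider a message $C$ sent by Alice in one of the runs. Let $A$ be her registers for that run, including $X$, and let $A'$ be her other registers. With $R$ and Bob's registers traced out, $X$ and $S$ are classical. Given their values, $A'$ is in a product state with $AC$, so $I(C;A'|SA)=0$. Hence
$$I(C;S|AA')\le I(C;SA'|A)=I(C;S|A),$$
and the right-hand side is the term of this message in $\mathrm{CRIC}(\Pi,\mu)$. Bob's messages are handled symmetrically.

Thus $\mathrm{CRIC}(\Pi',\mu)\le0.01$ for every product distribution $\mu$. Proposition 5 gives $k\cdot\mathrm{QCC}(\Pi)>\delta n/4$, and so $\mathrm{QCC}(\Pi)\ge\delta\gamma^2n/100=10^{-7}\gamma^2n$. ∎

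**Remark 6.** The proof uses correctness only on inputs with $|x\cap y|\le1$. Theorem 4 therefore also holds under this promise.

## A The Other Main Results of [LT17]

A message $C$ from Alice contributes $I(C;RS|B)$ to QIC [Tou15], and $I(C;R|B)$ to the classical input information cost CIC [KLLGR16]. Bob's messages contribute symmetrically. The Holevo information cost is $\mathrm{HIC}=I(X;B|Y)+I(Y;A|X)$, evaluated at the end of the protocol.

### A.1 The Characterization of QIC

The following is Main Result 1 of [LT17]. The proof is their chain-rule computation in condensed form.

**Proposition 7.** *For every safe protocol and every input distribution, $\mathrm{QIC}=\mathrm{CIC}+\mathrm{CRIC}$ and $\mathrm{HIC}=\mathrm{CIC}-\mathrm{CRIC}$. Consequently $\mathrm{CIC}\le\mathrm{QIC}\le2\,\mathrm{CIC}$.*

**Proof.** For a message $C$ from Alice, the chain rule and duality give
$$I(C;RS|B)=I(C;R|B)+I(C;S|RB)=I(C;R|B)+I(C;S|A).$$
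The same message changes $\Phi=I(R;B)+I(S;A)$ by $I(C;R|B)-I(C;S|A)$. Bob's messages are symmetric, and local isometries preserve $\Phi$. Since $\Phi$ starts at $2I(X;Y)$ and ends at $2I(X;Y)+\mathrm{HIC}$, summing over messages gives both identities. The inequalities follow from $\mathrm{CRIC}\ge0$ and $\mathrm{HIC}\ge0$. ∎

### A.2 Simulating Classical Protocols

A classical protocol with public coins $Z$ and transcript $M$ has information cost $\mathrm{IC}=I(X;M|YZ)+I(Y;M|XZ)$. As in [LT17, Section 8], we pad it so that the order of speech and the message lengths are fixed. The following is their Main Result 3. Preparing each message directly avoids their intermediate normal form for private coins.

**Proposition 8.** *Every padded classical protocol, with public and private coins, is simulated by a safe quantum protocol with the same output distribution and communication cost. For every input distribution, the simulation has $\mathrm{CRIC}=0$ and $\mathrm{QIC}=\mathrm{IC}$.*

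**Proof.** Given the inputs, $Z$ and a partial transcript, the two players' private coins are independent, and the law of each player's coins does not depend on the other's input. So Alice's next message $M_i$ has a law $p(m|x,z,m_{<i})$ that does not depend on $y$, and likewise for Bob.

Let the players share $\sum_z\sqrt{\Pr[Z=z]}\,|z\rangle|z\rangle$. To speak, Alice prepares $\sum_m\sqrt{p(m|x,z,m_{<i})}\,|m\rangle|m\rangle$, controlled on her own registers, and sends one half as $C$. Bob does likewise. Outputs are generated in the same way, with both halves kept. This reproduces the output distribution and the communication cost.

Consider a message from Alice. With $R$ and $B$ traced out, the registers $S,X,Z,M_{<i}$ are classical, and the state of the new pair is determined by $X,Z,M_{<i}$. Hence $I(C;S|A)=0$. With $S$ and $A$ traced out, everything is classical, and $I(C;R|B)=I(M_i;X|YZM_{<i})$. The same holds for Bob. Summing gives $\mathrm{CRIC}=0$ and $\mathrm{CIC}=\mathrm{IC}$, and Proposition 7 concludes. ∎

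### A.3 Reversible Classical Protocols

Main Result 2 of [LT17] pairs the Disjointness bound with a classical statement, their Theorem 33. It asserts that a reversible classical protocol can be simulated by a standard one at no greater information cost. The cost of a reversible protocol is the sum, over all messages $M_i$ and both players, of $I(XY;M_i|G)$, where $G$ denotes that player's registers apart from the message.

We do not prove this statement, because it fails with the private coins that their model allows. The counterexample uses one-time pads, as does a related quantum construction in [CKL17].

**Example 9.** Let $x,y\in\mathbb F_2^n$ be uniform and independent. Alice holds uniform private coins $a\in\mathbb F_2^n$ and $b\in\mathbb F_2$, which she keeps throughout.

1. Alice sends $(x+a,\,b)$. Bob adds $\langle y,x+a\rangle$ to the last bit, keeps that bit, and returns $x+a$.
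2. Alice sends $a$. Bob adds $\langle y,a\rangle$ to his bit and returns $a$.
3. Alice sends $b$, and Bob obtains $\langle x,y\rangle$.

Every message is a function of Alice's registers, so her terms vanish. For each of the first four messages, the message and Bob's stored bit (if any) are jointly uniform and independent of $XY$, so his terms vanish too. The fifth message is a single bit. The total cost is therefore at most $1$.

Now take any standard zero-error protocol for $\langle x,y\rangle$, and let Bob announce the output, which adds at most $1$ to IC. Given the transcript and the public coins, the inputs are independent and lie in a monochromatic rectangle. By Lindsey's lemma, this rectangle has at most $2^n$ elements. The extended protocol thus has $\mathrm{IC}\ge2n-n$, and the original one has $\mathrm{IC}\ge n-1$.

This example does not affect the quantum lower bound, in which all workspaces are purified.
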